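# A Short Convergence Proof for the Unified Gradient Flow Scheme in Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the local convergence theorem of Wang, Yang and Teo for their gradient flow scheme with splitting parameter $\theta$. We assume $C^3$ data, independent constraint gradients and the second order sufficient condition at the solution. Putting extra weight on the directions normal to the constraints makes the Jacobian of the flow's vector field definite, and both rates then follow from one inequality. Convergence is linear for $\theta\in[0,1]$ and small steps bounded away from zero. It is quadratic for $\theta=1$ when the step is infinite or its reciprocal is at most a constant times the residual. The original statement omits the second order condition and does not say how fast the steps must grow. We show that it is false unless both points are supplied.

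## 1 Introduction

Minimization subject to nonlinear equations is a basic task in optimization. One established approach is to follow a differential equation whose stable equilibria are local solutions. Such flows were studied by Tanabe [12], Yamashita [14], and Evtushenko and Zhadan [6]. They have returned under the name of landing methods, and a history can be found in [8].

Wang, Yang and Teo [13] discretized one of these flows by a linearly implicit scheme with a parameter $\theta\in[0,1]$. Their main result, [13, Theorem 3.1], asserts local linear convergence for small steps, and quadratic convergence when $\theta=1$ and the steps tend to infinity. The difficulty is that the Jacobian at the solution need not be symmetric, and its quadratic form can be indefinite.

The proof in [13] treats the flow by an eigenvalue analysis and the Poincaré–Lyapunov theorem, the linear rate by a matrix norm estimate, and the quadratic rate by the theorem on Newton's method. The discrete part has a gap. It differentiates a least squares relation as if it were an identity, and so equates the $n\times n$ Jacobian with a multiple of an $m\times m$ Gram matrix. The natural repair keeps the eigenvalue analysis, which is also the route taken for related flows in [1, 6]. One transfers it to the iteration matrix and applies Ostrowski's theorem [11, Section 10.1]. This settles a constant step, but variable steps and the quadratic rate need further arguments.

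In this paper we replace these stages by one inner product (Lemma 2.1) and one inequality (formula (13)). The proof uses no eigenvalues, no derivative of the multiplier, and no stability or Newton convergence theorem. It needs only Taylor's formula, the Cauchy–Schwarz inequality and the compactness of a sphere. It covers variable steps, and for $\theta=1$ it places no upper bound on them.

The ingredients are classical. The compactness argument is that of the Finsler–Debreu lemma [4, 7], familiar from augmented Lagrangians; see [2] for a recent linear rate based on a large penalty parameter. Adapting a norm to a stable matrix goes back to Lyapunov. Weighted norms are used for convex primal-dual dynamics in [3], and metrics with separate tangent and normal parts are used for algorithm design in [8]. Our estimate for the explicit part of a step is Zarantonello's [15]. The closest work on the discrete side is that of Hundsdorfer [9] and Deuflhard [5], who study linearly implicit steps for equations assumed to be dissipative. Choosing steps inversely proportional to the residual is standard in pseudo-transient continuation [10]. Our contribution is to notice that an explicit weight supplies the dissipativity for this flow, and to draw the whole theorem from it.

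Two points in the statement of [13, Theorem 3.1] need care. First, it lists only the constraint qualification, although its proof invokes [13, Theorem 2.1], which also assumes the second order sufficient condition. We assume that condition. Second, "$h_k\to\infty$" is interpreted in that proof by setting $h=\infty$ in each step. We prove this case, together with a version for finite steps. Section 4 shows that the literal statement is false on both points, and that the second order condition is necessary for a uniform linear rate with small constant steps.

## 2 The flow for equality constraints

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, $m\le n$, are of class $C^3$. We write $f_x$ for the gradient of $f$, $g_x$ for the $m\times n$ Jacobian of $g$, and $|\cdot|$ for the Euclidean norm. Let $L(x,u)=f(x)+u^\top g(x)$, and let $(x^*,u^*)$ satisfy

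$$L_x(x^*,u^*)=0,\qquad g(x^*)=0. \tag{2}$$

Put $A=g_x(x^*)$ and $W=L_{xx}(x^*,u^*)$. The two assumptions are:

- **(A1)** $A$ has rank $m$.
- **(A2)** $z^\top Wz>0$ for every $z\ne0$ with $Az=0$.

By (A1), the matrix $G=g_xg_x^\top$ is invertible near $x^*$, and $Q=I-g_x^\top G^{-1}g_x$ is the orthogonal projector onto $\ker g_x$. For a fixed $\tau>0$, the multiplier and the flow of [13] are

$$u^0(x)=\tau g(x)-G^{-1}(x)g_x(x)f_x(x),\qquad \frac{dx}{dt}=-F(x),\qquad F(x):=L_x(x,u^0(x)). \tag{3}$$

Both $u^0$ and $F$ are $C^2$ near $x^*$, and (2) gives $u^0(x^*)=u^*$. Let $H=F_x$ be the Jacobian of $F$.

Since $Qg_x^\top=0$, we may write

$$F(x)=Q(x)L_x(x,u^*)+\tau g_x^\top(x)g(x).$$

The vectors $L_x(x,u^*)$ and $g(x)$ vanish at $x^*$. Hence $F(x^*)=0$, and the product rule gives

$$H_*:=H(x^*)=Q_*W+\tau A^\top A,\qquad Q_*:=Q(x^*). \tag{4}$$

With $e=x-x^*$, Taylor's formula gives

$$H(x)=H_*+O(|e|),\qquad r(x):=H(x)e-F(x)=O(|e|^2). \tag{5}$$

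For $c>0$ we introduce the inner product

$$\langle y,z\rangle=y^\top z+c\,(Ay)^\top(Az),$$

and denote its norm and the induced matrix norm by $\|\cdot\|$. The following lemma is the only place in the proof where (A2) enters.

**Lemma 2.1** *Assume (A1) and (A2). There are constants $c,\mu,K,\delta>0$ with $K\delta\le\mu/2$ such that, for all $x$ in the ball $B=\{x:\|x-x^*\|<\delta\}$ and all $z\in\mathbb R^n$,*

$$\langle z,H(x)z\rangle\ge2\mu\|z\|^2, \tag{6}$$

$$\|H(x)\|\le K,\qquad \|F(x)\|\le K\|e\|,\qquad \|r(x)\|\le K\|e\|^2. \tag{7}$$

PROOF. From (4) and $AQ_*=0$ we have $AH_*=\tau AA^\top A$. Therefore

$$\langle z,H_*z\rangle=z^\top H_*z+c\tau\,|A^\top Az|^2. \tag{8}$$

Let $|z|=1$. If $Az=0$, then $Q_*z=z$, so (8) equals $z^\top Wz>0$. If $Az\neq0$, then $A^\top Az\ne0$, so (8) is positive for large $c$. Thus the open subsets of the unit sphere on which (8) is positive increase with $c$ and cover the sphere. By compactness, one of them is the whole sphere.

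Fix this $c$. Then $\langle z,H_*z\rangle\ge3\mu\|z\|^2$ for some $\mu>0$ and all $z$. By (5), the bounds (6) and (7) hold once $K$ is chosen large and then $\delta$ small. □

The next theorem is [13, Theorem 2.1] with a rate. It is not needed for the discrete scheme, but it now takes one line.

**Theorem 2.1** *Assume (A1) and (A2), and let $x(0)\in B$. Then the solution of (3) exists for all $t\ge0$ and satisfies $\|x(t)-x^*\|\le\exp(-\mu t)\|x(0)-x^*\|$. In particular, $(x(t),u^0(x(t)))\to(x^*,u^*)$.*

PROOF. While $x(t)\in B$, Lemma 2.1 gives

$$\tfrac12\tfrac{d}{dt}\|e\|^2=-\langle e,H(x)e\rangle+\langle e,r(x)\rangle\le-(2\mu-K\delta)\|e\|^2\le-\mu\|e\|^2 .$$

So the solution stays in a compact subset of $B$, exists for all time, and obeys the stated bound. □

## 3 The discrete scheme

For $\theta\in[0,1]$ and steps $h_k>0$, the scheme [13, (22)] is

$$x_{k+1}=x_k-h_k\big[I+\theta h_kH(x_k)\big]^{-1}F(x_k). \tag{9}$$

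When $\theta=1$ we also allow $h_k=\infty$, which means the limiting step $x_{k+1}=x_k-H(x_k)^{-1}F(x_k)$. Put $e_k=x_k-x^*$. The main theorem is as follows.

**Theorem 3.1** *Assume (A1) and (A2), and take $\|\cdot\|$, $B$, $\mu$ and $K$ from Lemma 2.1. Let $x_0\in B$, and let $h_k\ge\underline h>0$ for all $k$.*

1. *If $\theta\in[0,1]$ and the steps are finite with $(1-\theta)h_k\le2\mu/K^2$, then the iterates are well defined, remain in $B$, and converge linearly:*
$$\|e_{k+1}\|\le\rho\|e_k\|,\qquad \rho=1-\frac{\mu\underline h}{2(1+\mu\underline h)}<1 .$$

2. *If $\theta=1$, the same holds for arbitrary $h_k\in[\underline h,\infty]$, and*
$$\|e_{k+1}\|\le\frac1\mu\Big(\frac1{h_k}+K\|e_k\|\Big)\|e_k\|. \tag{10}$$
*The convergence is superlinear if $h_k\to\infty$. It is quadratic if $h_k=\infty$ for all $k$ or, more generally, if $1/h_k\le C|F(x_k)|$ for a constant $C$.*

PROOF. Suppose that $x_k\in B$, that $h=h_k$ is finite with $(1-\theta)h\le 2\mu/K^2$, and write $H=H(x_k)$. By (6) and the Cauchy–Schwarz inequality,

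$$\|(I+sH)z\|\ge(1+s\mu)\|z\|\qquad(s\ge0). \tag{11}$$

In particular, the step (9) is defined. For $0\le s\le2\mu/K^2$, expanding the square gives

$$\|(I-sH)z\|^2\le(1-4s\mu+s^2K^2)\|z\|^2\le(1-2s\mu)\|z\|^2,$$

so $\|I-sH\|\le1-s\mu$. Substituting $F(x_k)=He_k-r(x_k)$ into (9), we obtain

$$(I+\theta hH)\,e_{k+1}=\big(I-(1-\theta)hH\big)e_k+h\,r(x_k). \tag{12}$$

Apply (11) on the left, and the bound on $\|I-sH\|$ together with (7) on the right. The result is

$$\|e_{k+1}\|\le\frac{1-(1-\theta)\mu h+Kh\|e_k\|}{1+\theta\mu h}\,\|e_k\|. \tag{13}$$

Both assertions are read off from this inequality.

*Case 1.* Since $K\|e_k\|\le\mu/2$, the fraction in (13) is at most

$$1-\frac{\mu h}{2(1+\theta\mu h)}\le\rho .$$

Hence $x_{k+1}\in B$, and induction proves the first assertion.

*Case 2.* For $\theta=1$ there is no upper restriction on $h$, and the fraction in (13) is $(1+Kh\|e_k\|)/(1+\mu h)$. Dropping the $1$ in the denominator gives (10). As $H$ is invertible by (6), the bounds of both cases pass to the limit $h=\infty$. Superlinear convergence follows from (10). If $1/h_k\le C|F(x_k)|$, then $1/h_k\le CK\|e_k\|$ by (7), and (10) becomes

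$$\|e_{k+1}\|\le\mu^{-1}K(C+1)\|e_k\|^2 .\qquad\square$$

**Remark 3.1.** We have $|z|\le\|z\|\le\kappa|z|$ with $\kappa=(1+c|A|^2)^{1/2}$. Thus $|e_k|\le\kappa\rho^k|e_0|$, and the superlinear and quadratic rates hold in every norm. Also $|u^0(x_k)-u^*|=O(|e_k|)$. The weight $c$ belongs to the proof only: the scheme is unchanged and $\tau>0$ is arbitrary.

**Remark 3.2.** The proof uses $H(x)$ only through (4) and (5). It therefore applies to any matrix function of the form $H_*+O(|e|)$. This includes the matrix produced by the formulas at the end of [13, Section 4], namely

$$Q(x)L_{xx}(x,u^0(x))+\tau(I-Q(x))J(x),$$

where $J$ is the Jacobian of $g_x^\top g$. This function is $C^1$ and equals $H_*$ at $x^*$.

## 4 Considerations on the hypotheses

This section is not part of the proof. It explains why Theorem 3.1 is worded as it is. Take $n=2$, $\tau=1$, $g(x)=x_2$ and $f(x)=\frac12ax_1^2+bx_1x_2$, where the subscripts denote coordinates. Then $(x^*,u^*)=(0,0)$ satisfies (2) and (A1), and

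$$F(x)=H_*x,\qquad H_*=\begin{pmatrix}a&b\\0&1\end{pmatrix}.$$

**Example 1.** Let $a=-1$ and $b=0$. For $0<h<1$, each step multiplies the first coordinate by $1+h/(1-\theta h)>1$. So (A1) alone does not give convergence.

**Example 2.** Let $a=1$, $b=0$, $\theta=1$ and $h_k=k+1$. Then (A2) holds and $e_k=e_0/(k+1)!$. So $h_k\to\infty$ alone does not give quadratic convergence.

**Example 3.** Let $a=1$ and $b=4$. Then (A2) holds, but $z^\top H_*z=-2$ for $z=(1,-1)^\top$. A small step from a nonzero multiple of $z$ increases the Euclidean error. So a contraction at every step requires a change of norm.

The first two examples reflect general facts, given in parts 1 and 2 below. Part 3 shows that the quadratic rate, taken by itself, also holds at nondegenerate saddle points and maxima.

**Theorem 4.1** *Assume (A1).*

1. *Suppose that (A2) fails. Let $\theta\in[0,1]$ and $h_k=h$ with $h|H_*|<1$. Then there are no constants $C$ and $\rho\in(0,1)$ such that $|e_k|\le C\rho^k|e_0|$ for all $k$ and all $x_0$ near $x^*$.*
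2. *Let $\theta=1$ and $\inf h_k>0$. If $0\ne e_k\to0$ and $|e_{k+1}|=O(|e_k|^2)$, then $1/h_k=O(|e_k|)$.*
3. *Let $\theta=1$, and suppose that the form $y^\top Wz$ is nondegenerate on $\ker A$. If $x_0$ is close enough to $x^*$ and $\inf h_k$ is large enough, then $x_k\to x^*$ and $|e_{k+1}|\le C(1/h_k+|e_k|)|e_k|$ for some constant $C$.*

PROOF. Formulas (4), (5) and (12) do not depend on (A2).

*Part 1.* The map $Q_*W$ is symmetric on $\ker A$ and is not positive definite there. It therefore has an eigenvector $z\in\ker A$ with eigenvalue $\lambda\le0$, and $H_*z=\lambda z$ by (4). The derivative at $x^*$ of the iteration map (9) multiplies $z$ by

$$\sigma=1-\frac{h\lambda}{1+\theta h\lambda}\ge1 .$$

Apply the supposed bound to $x_0=x^*+\varepsilon z$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\sigma^k\le C\rho^k$ for every $k$, which is impossible.

*Part 2.* For $\theta=1$, identity (12) reads

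$$\big(h_k^{-1}I+H(x_k)\big)e_{k+1}=h_k^{-1}e_k+r(x_k), \tag{14}$$

and this form also holds for $h_k=\infty$. The left side and $r(x_k)$ are $O(|e_k|^2)$, and hence so is $h_k^{-1}e_k$.

*Part 3.* If $H_*z=0$, then $0=AH_*z=\tau AA^\top Az$, so $Az=0$. Then $Q_*Wz=0$, and nondegeneracy gives $z=0$. Thus $H_*$ is invertible, and $(h^{-1}I+H(x))^{-1}$ is uniformly bounded for large $h$ and $x$ near $x^*$. The estimate now follows from (14) and (5). Its factor $C(1/h_k+|e_k|)$ is at most $1/2$ when $h_k$ is large and $e_k$ is small, so induction applies. □

**Remark 4.1.** Nondegeneracy cannot simply be dropped, even at a strict minimum. For $f=x_1^4$, $g=x_2$ and $h_k=\infty$, each step multiplies a nonzero first coordinate by $2/3$.

## 5 Conclusion

Under (A1) and (A2), weighting the normal directions makes the gradient flow of [13] dissipative near the solution. The local linear and quadratic rates of its discretization, for the steps specified in Theorem 3.1, are then two readings of inequality (13). Like the theorem they reprove, these results concern equality constraints and the iteration (9). We make no claim about global convergence or about the safeguarded and barrier algorithms of [13].
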